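# A Minimal Residual Solver for Self-adjoint and m-Accretive Splittings: Improved Bounds and the Exact Worst-Case Rate in Complex Hilbert Spaces

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the minimal residual algorithm of Awono and Tagoudjeu for $(S+A)u=q$, where $S$ is bounded, self-adjoint and positive definite and $A$ is m-accretive. Let $\beta<1$ be the norm of the Cayley transform of $S$. The known reduction factor of the squared residual is $(3+\beta)/4$ per step. We prove the bound $((1+\beta)/2)^{2k-2}$ for $k$ steps, and we find the best constant for one step. For $0<\beta<1$, the factor $((1+\beta)/2)^2$ is the exact worst-case rate over complex Hilbert spaces. The lower bound uses five-dimensional problems which depend on the number of steps. Over real Hilbert spaces the worst-case rate is strictly smaller and is at least $\beta$; its exact value is not determined. The bounds are evaluated for neutron transport in 2-D geometry.

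## 1 Introduction

Many transport problems take the form $(S+A)u=q$, with $S$ bounded, self-adjoint and positive definite and $A$ m-accretive. The self-adjoint and m-accretive splitting (SAS) iteration [2] alternates between the two parts, like the Hermitian and skew-Hermitian splitting of matrices [4]. Awono and Tagoudjeu [1] wrote its fixed point equations as a 2 by 2 system. To this system they applied a minimal residual algorithm with one stored direction, which is Orthomin(1) in the terminology of [7]. Their main result [1, Proposition 3.4] bounds the squared residual norms by

$$\varepsilon_{k+1}\le \frac{3+\beta}{4}\,\varepsilon_k, \tag{1}$$

where $\beta<1$ is determined by the shift and the spectrum of $S$.

Preconditioned variants were analyzed later in [3]. The general field of values estimates for truncated methods [7, 10] iterate a one-step bound, as (1) does. Sharp Orthomin rates for another class of systems are studied in [5]. The closest recent result is due to Lerman and Zhang [8, Theorem 5.1]: for a real matrix of norm less than one, the asymptotic factor of windowed Anderson acceleration is at most the numerical radius. That is a different algorithm, but our constant $m=(1+\beta)/2$ is the largest possible numerical radius of the iteration operator. The asymptotic part of the first result below is thus a counterpart of theirs.

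We prove three results.

1. In every real or complex Hilbert space, $\varepsilon_{k+n}\le m^{2n-2}\varepsilon_k$ for $n\ge1$. Since $m^2<((3+\beta)/4)^4$, the guaranteed exponential rate is more than four times that of (1). We also find the best one-step constant. It exceeds $m^2$, so no iterated one-step estimate of $\varepsilon_k$ gives this bound.
2. Over complex Hilbert spaces, for each $0<\beta<1$, no estimate $\varepsilon_k\le C\kappa^k\varepsilon_0$ holds with $\kappa<m^2$ and $C$ depending only on $\beta$.
3. Over real Hilbert spaces, for each $0<\beta<1$, such an estimate holds with some non-explicit $\kappa<m^2$, but with no $\kappa<\beta$.

Section 2 recalls the splitting. Section 3 contains the algorithm, the upper bounds and the lower bounds. Section 4 evaluates the bounds for a transport problem, and section 5 concludes.

## 2 The SAS Iteration Method

Let $H$ be a real or complex Hilbert space, with inner product $(\cdot,\cdot)$ linear in the first argument. We consider

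$$(S+A)u=q. \tag{2}$$

Throughout, $S$ is bounded and self-adjoint with spectrum $\sigma(S)\subset(0,\infty)$, and $A$ is linear and m-accretive. For a shift $\alpha>0$, the SAS iteration is

$$(\alpha I+S)u^{(k+1/2)}=(\alpha I-A)u^{(k)}+q,\qquad (\alpha I+A)u^{(k+1)}=(\alpha I-S)u^{(k+1/2)}+q .$$

Put $S_1=(\alpha I-S)(\alpha I+S)^{-1}$ and $A_1=(\alpha I-A)(\alpha I+A)^{-1}$. Accretivity and the spectral theorem give

$$\|A_1\|\le1,\qquad \|S_1\|=\beta:=\max_{t\in\sigma(S)}\left|\frac{\alpha-t}{\alpha+t}\right|<1. \tag{3}$$

We write

$$m=\frac{1+\beta}{2},\qquad d=\frac{1-\beta}{2},\qquad\text{so that}\quad m+d=1,\quad m-d=m^2-d^2=\beta .$$

Examples will be specified through $S_1$ and $A_1$. The operator $S=\alpha\frac{1-\beta}{1+\beta}I$ gives $S_1=\beta I$. In finite dimension, every contraction $A_1$ without the eigenvalue $-1$ comes from the m-accretive operator $A=\alpha(I-A_1)(I+A_1)^{-1}$.

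## 3 Minimal Residual Iteration Method

### 3.1 Minimal residual algorithm

Give $H\times H$ the product inner product $\langle\cdot,\cdot\rangle$. The system considered in [1] is

$$T_1\mathbf u=\mathbf q,\qquad T_1=I-G,\qquad G(u_1,u_2)=(A_1u_2,\,S_1u_1),\qquad \mathbf q=(q,q). \tag{4}$$

By (3), $|\langle G\mathbf u,\mathbf u\rangle|\le m\|\mathbf u\|^2$. Hence $\operatorname{Re}\langle T_1\mathbf u,\mathbf u\rangle\ge d\|\mathbf u\|^2$, and $T_1$ is invertible with $\|T_1^{-1}\|\le1/d$. If $\mathbf u^*$ solves (4), then $(\alpha I+A)^{-1}u_2^*$ solves (2).

Given $\mathbf u_0$, set $\mathbf r_0=\mathbf p_0=\mathbf q-T_1\mathbf u_0$ and $\mathbf x_0=T_1\mathbf p_0$. While $\mathbf r_k\ne0$, compute

$$\begin{aligned}
\rho_k&=\frac{\langle \mathbf r_k,\mathbf x_k\rangle}{\|\mathbf x_k\|^2},& \mathbf u_{k+1}&=\mathbf u_k+\rho_k\mathbf p_k,& \mathbf r_{k+1}&=\mathbf r_k-\rho_k\mathbf x_k,\\
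\theta_{k+1}&=-\frac{\langle T_1\mathbf r_{k+1},\mathbf x_k\rangle}{\|\mathbf x_k\|^2},& \mathbf p_{k+1}&=\mathbf r_{k+1}+\theta_{k+1}\mathbf p_k,& \mathbf x_{k+1}&=T_1\mathbf r_{k+1}+\theta_{k+1}\mathbf x_k .
\end{aligned}$$

Then $\mathbf r_k=\mathbf q-T_1\mathbf u_k$, and we put $\varepsilon_k=\|\mathbf r_k\|^2$. After termination the iterates are kept constant. Since $T_1$ is invertible, every vector is the initial residual of some initial guess. The following relations are standard [7].

**Proposition 3.1** *Let $\mathbf r_k\neq0$ and put $\mathbf x_{-1}=0$. Then $\mathbf x_k\ne0$ and $\rho_k\neq0$. The vectors $\mathbf r_{k+1},\mathbf x_k,\mathbf x_{k-1}$ are mutually orthogonal, $T_1\mathbf r_k\in\operatorname{span}(\mathbf x_k,\mathbf x_{k-1})$, and*

$$\varepsilon_{k+1}=\langle\mathbf r_k,\mathbf r_{k+1}\rangle=\langle G\mathbf r_k,\mathbf r_{k+1}\rangle. \tag{5}$$

**Proof.** By induction $\mathbf r_k\perp\mathbf x_{k-1}$, so $\langle\mathbf x_k,\mathbf r_k\rangle=\langle T_1\mathbf r_k,\mathbf r_k\rangle\ne0$. The choices of $\theta_k$ and $\rho_k$ give the orthogonality, and the definition of $\mathbf x_k$ gives the inclusion. Thus $\mathbf r_{k+1}$ is orthogonal to $\mathbf r_k-\mathbf r_{k+1}$ and to $T_1\mathbf r_k$, which is (5). □

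### 3.2 Convergence results

The algorithm minimizes $\varepsilon_k$, but it is better to follow a weighted quantity. If $\mathbf r_k=(r_{k,1},r_{k,2})$, put

$$\tilde\varepsilon_k=\beta\|r_{k,1}\|^2+\|r_{k,2}\|^2 .$$

**Proposition 3.2 (Convergence results).** *For every $\alpha>0$, every initial guess, and all $k\ge0$ and $n\ge1$,*

$$\tilde\varepsilon_{k+1}\le m^2\,\tilde\varepsilon_k,\qquad \varepsilon_{k+1}\le\tilde\varepsilon_k\le\varepsilon_k, \tag{6}$$

$$\varepsilon_{k+n}\le m^{2n-2}\varepsilon_k,\qquad \|\mathbf u_n-\mathbf u^*\|\le \frac{m^{n-1}}{d}\,\varepsilon_0^{1/2}. \tag{7}$$

*Moreover,*

$$\varepsilon_{k+1}\le\nu^2\varepsilon_k,\qquad \nu=\frac{m+d\sqrt{1-\beta}}{1+d^2}. \tag{8}$$

*One has $m^2<\nu^2<(3+\beta)/4$. For each $\beta$, equality in (8) occurs at $k=0$ for a problem with $H=\mathbb R$.*

**Proof.** We may assume $\mathbf r_{k+1}\ne0$. By (5) and (3),

$$\varepsilon_{k+1}\le\|r_{k,2}\|\,\|r_{k+1,1}\|+\beta\|r_{k,1}\|\,\|r_{k+1,2}\|. \tag{9}$$

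Let $b=\|r_{k+1,1}\|^2+\beta\|r_{k+1,2}\|^2$. The Cauchy–Schwarz inequality gives $\varepsilon_{k+1}^2\le\tilde\varepsilon_k b$. As $b\le\varepsilon_{k+1}$, we get $\varepsilon_{k+1}\le\tilde\varepsilon_k$.

Next, $\tilde\varepsilon_{k+1}+b=2m\,\varepsilon_{k+1}$, so $\tilde\varepsilon_{k+1}b\le m^2\varepsilon_{k+1}^2$. This is the Kantorovich inequality for two weights. Therefore

$$\tilde\varepsilon_{k+1}\varepsilon_{k+1}^2\le\tilde\varepsilon_k\,\tilde\varepsilon_{k+1}b\le m^2\tilde\varepsilon_k\,\varepsilon_{k+1}^2 .$$

This proves (6), and (7) follows.

For (8), let $\kappa=\|\mathbf r_{k+1}\|/\|\mathbf r_k\|$. Define $a\in[0,\pi/2]$ by $\|r_{k,1}\|=\|\mathbf r_k\|\cos a$, and define $a'$ likewise for $\mathbf r_{k+1}$. The first identity in (5) gives $\kappa\le\cos(a-a')$. Then (9) gives

$$\kappa\le m\sin(a+a')+d\sin(a-a')\le m+d\sqrt{1-\kappa^2}.$$

The function $\kappa-d\sqrt{1-\kappa^2}$ increases on $[0,1]$ and equals $m$ at $\nu$. Hence $\kappa\le\nu$ and $\nu>m$. At $\kappa^2=1-d/2=(3+\beta)/4$ this function exceeds $1-d/2-d/2=m$, which gives the upper bound on $\nu^2$.

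Finally, take $H=\mathbb R$, $A_1=1$ and $S_1=\beta$. Choose $a+a'=\pi/2$ and $a-a'=\arccos\nu$. For $\mathbf r_0=(\cos a,\sin a)$ and $\mathbf e=(\cos a',\sin a')$ we have $\langle G\mathbf r_0,\mathbf e\rangle=\nu=\langle\mathbf r_0,\mathbf e\rangle$. So $\mathbf e\perp T_1\mathbf r_0$ and $\mathbf r_1=\nu\mathbf e$. □

These upper bounds use only (3) and (5). They therefore hold for any number of stored directions, with or without restarts. For the algorithm of section 3.1, real scalars force a further gain.

**Proposition 3.3** *For each $\beta\in(0,1)$ there is $\gamma<m$, depending only on $\beta$, such that $\tilde\varepsilon_{k+3}\le\gamma^6\tilde\varepsilon_k$ for every problem on a real Hilbert space and every $k\geq 0$.*

**Proof.** Otherwise there is a sequence of real problems, each with four consecutive residuals relabelled $\mathbf r_{-1},\dots,\mathbf r_2$, such that $\tilde\varepsilon_{-1}=1$ and $\tilde\varepsilon_2\to m^6$. Compress $A_1$ and $S_1$ to the span of the components of the $\mathbf r_j$ and $G\mathbf r_j$. Embed this span isometrically in $\mathbb R^{16}$, and pass to a convergent subsequence of the vectors and matrices.

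The norm bounds in (3), the identities (5) and the orthogonality relations survive in the limit. By (8), the orthogonal vectors $\mathbf r_0-\mathbf r_1$ and $\mathbf r_1-\mathbf r_2$ stay away from zero. So in the limit $T_1\mathbf r_1$ still lies in their span.

In the limit, the first inequality of (6) is an equality at all three steps. This forces $\tilde\varepsilon_{k+1}=b$ in its proof, so each of $\mathbf r_0,\mathbf r_1,\mathbf r_2$ has components of equal norm. After scaling, $\mathbf r_j=m^j(u_j,v_j)$ with unit vectors $u_j,v_j$, for $j=0,1,2$. Then (5) forces

$$A_1v_j=u_{j+1},\qquad S_1u_j=\beta v_{j+1}\qquad(j=0,1).$$

A contraction which preserves the norm of a vector preserves inner products with that vector. We may therefore put

$$g=(u_2,u_1)=(v_1,v_0),\quad g'=(v_2,v_1)=(u_1,u_0),\quad h=(u_2,u_0),\quad h'=(v_2,v_0).$$

Orthogonality gives $g+g'=2m$ and $h+h'=2m^2$. Since $G\mathbf r_1\in\operatorname{span}(\mathbf r_0,\mathbf r_1,\mathbf r_2)$, there are real $a_0,a_1,a_2$ with

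$$(1-a_2)u_2=a_1u_1+a_0u_0,\qquad(\beta-a_2)v_2=a_1v_1+a_0v_0. \tag{10}$$

If $g=g'$, inner products with $u_1$ and $v_1$ give $\beta=1$. Hence $g\ne g'$, and $gg'<m^2$.

As $(a_0,a_1)\ne0$, both triples in (10) have zero Gram determinant:

$$(h-gg')^2=(1-g^2)(1-g'^2)=(h'-gg')^2 .$$

Since $h+h'\neq2gg'$, this gives $h=h'=m^2$. In particular $a_1\ne0$, for otherwise (10) would give $a_2=1=\beta$. Projecting the two equations on $u_2^\perp$ and $v_2^\perp$ yields

$$a_1^2(1-g^2)=a_0^2(1-m^4)=a_1^2(1-g'^2).$$

Together with $g+g'>0$ this gives $g=g'$, a contradiction. □

### 3.3 Optimality results

We now show that $m^2$ cannot be lowered over the complex numbers. The difficulty is that the algorithm must start with $\mathbf p_0=\mathbf r_0$. We construct a curve of steady regimes whose factors tend to $m^2$, and we reach one point of this curve from an admissible start. A small perturbation of $A$ then moves the iteration along the curve.

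The first step is a reduction like Reid's for conjugate gradients under property A [9].

**Proposition 3.4** *Let $H\times H=E_0\oplus E_1$ be an orthogonal decomposition with $GE_0\subset E_1$ and $GE_1\subset E_0$. Let $e_0\in E_0$, $e_1=Ge_0$ and $\mathbf r_0=e_0+e_1$. Then, until termination, $\mathbf r_k=e_k+e_{k+1}$, where $e_k\in E_{k\bmod2}$ and*

$$e_{k+2}=Ge_{k+1}+s_k(e_k-Ge_{k+1}), \tag{11}$$

*the scalar $s_k$ being the one that minimizes $\|e_{k+2}\|$.*

**Proof.** We add the claim $\mathbf x_k=e_k-Ge_{k+1}$, which is true for $k=0$. It implies $\mathbf x_k\perp e_{k+1}$, and hence (11) with $s_k=1-\rho_k$. Now $T_1\mathbf r_{k+1}=(e_{k+1}-Ge_{k+2})+s_k\mathbf x_k$, and the two terms are orthogonal. So $\mathbf x_{k+1}=e_{k+1}-Ge_{k+2}$. □

**The test problems.** Fix $\beta\in(0,1)$, and put

$$\varphi=\arccos (m^2),\qquad\lambda=\beta e^{i\varphi},\qquad t_-=-d^2/\sin\varphi .$$

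For $\delta\ge0$ take $H=\mathbb C^5$ and $S_1=\beta I$. Let $A_1$ be diagonal, with entries

$$a_1^\pm=e^{\pm i\varphi},\qquad a_0^\pm=e^{-\delta\pm i\varphi},\qquad 0 .$$

Then $H\times H$ is the orthogonal sum of five planes, on each of which $G(u,v)=(av,\beta u)$. We index the first four planes by $j=(l,\pm)$, with $l\in\{0,1\}$. On these, $G^2$ is multiplication by $\lambda_j=\beta a_j$.

Let $E_1$ be spanned by the second coordinate vectors of the planes $(1,+)$ and $(0,-)$, and by the first coordinate vectors of the other three planes. Let $E_0=E_1^\perp$. A vector of $E_0$ or $E_1$ has one coordinate in each plane. The map $G:E_1\to E_0$ multiplies the squared moduli of the first four coordinates by

$$g_1^+=1,\qquad g_0^+=\beta^2,\qquad g_1^-=\beta^2,\qquad g_0^-=e^{-2\delta}.$$

For $G:E_0\to E_1$ the factors are the same with $+$ and $-$ exchanged. In (11), the fifth coordinate of $e_k$ vanishes for odd $k$, and that of $Ge_k$ vanishes for all $k$.

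Sums over $j$ run over the first four planes. With $P_k=\sum_j|e_{k+1,j}|^2$, define the *state* at step $k$ by

$$X_j=\frac{(Ge_k)_j}{e_{k+1,j}},\qquad w_j=\frac{|e_{k+1,j}|^2}{P_k},\qquad c=\frac{|e_{k,5}|^2}{P_k},\qquad\tilde c=\frac{|e_{k+1,5}|^2}{P_k}.$$

For odd $k$ we also exchange $+$ and $-$ and conjugate the $X_j$. Then (11) becomes the following map $F_\delta$, which does not depend on $k$:

$$\begin{gathered}
Y_j=\frac{X_j}{\lambda_j}-1,\qquad s=-\frac{\sum w_jg_j\overline{Y_j}}{c+\sum w_jg_j|Y_j|^2},\qquad N=\sum w_jg_j|1+sY_j|^2,\\
\hat X_j=\frac1{1+sY_j},\qquad\hat w_j=\frac{w_jg_j|1+sY_j|^2}{N},\\
(X_l^\pm)'=\overline{\hat X_l^\mp},\qquad(w_l^\pm)'=\hat w_l^\mp,\qquad c'=\frac{\tilde c}N,\qquad\tilde c'=\frac{|s|^2c}N .
\end{gathered} \tag{12}$$

We have $P_{k+1}=NP_k$. The map is smooth in the state and in $\delta$ wherever its denominators are nonzero. Every state with all $X_j=1$, $w_j>0$, $c\ge0$ and $\tilde c=0$ comes from a start as in Proposition 3.4.

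Put $W^\pm=w_0^\pm+w_1^\pm$, so that $W^++W^-=1$. As coordinates of the state we use $c$, $\tilde c$ and

$$X^\pm=X_1^\pm,\quad D^\pm=\log\frac{X_1^\pm}{X_0^\pm},\quad R=\frac{W^+}{W^-},\quad n^\pm=\log\Big(\beta^{\mp1}\frac{w_1^\pm}{w_0^\pm}\Big).$$

Only states with $D^\pm$ near zero will occur. From (12),

$$(n^+)'=n^-+2\delta-2\operatorname{Re}(D^+)',\qquad(n^-)'=n^+-2\operatorname{Re}(D^-)'. \tag{13}$$

For $\delta=0$ we also have

$$V^\pm:=\sum_l w_l^\pm g_l^\pm=\beta\,W^\pm f(n^\pm)^{\pm1},\qquad f(n)=\frac{e^n+\beta}{1+\beta e^n}. \tag{14}$$

**Proposition 3.5** *The map $F_0$ has a smooth curve of fixed points $z_*(n)$, $n\in\mathbb R$, of the form*

$$n^\pm=n,\qquad X^\pm=1\pm i\omega(n),\qquad R=1,\qquad D^\pm=c=\tilde c=0 .$$

*If $M(n)$ is the real Jacobian of $F_0$ at $z_*(n)$, then:*

*(i) $\omega(0)$ is real and lies in $(t_-,0)$, and $N(z_*(n))\to m^2$ as $n\to+\infty$.*

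*(ii) The eigenvalue $1$ of $M(n)$ is simple, and $M(n)$ is nonexpansive in a Euclidean norm which depends smoothly on $n$.*

*(iii) Except for finitely many $n$, no product of three eigenvalues different from $1$, repetitions allowed, equals $1$.*

*(iv) The number $v(n)$ for which $(I-M(n))h+v(n)\,\partial_nz_*(n)=\partial_\delta F_\delta(z_*(n))|_{\delta=0}$ has a solution $h$ is positive and bounded.*

**Proof.** *The fixed points.* Consider the circular arc of points $\omega=x+iy$ with

$$|\omega|^2=d^2/m^2+2x\tan\varphi,\qquad x<0 .$$

It lies in the unit disk and is a graph over $|y|<d/m$, with slope $y/(\tan\varphi-x)$. Along it, the derivative of $y/(1+|\omega|^2)$ with respect to $y$ has the sign of

$$1+|\omega|^2-\frac{2y^2\tan\varphi}{\tan\varphi-x}\ \ge\ 1-y^2>0 .$$

So $|1-i\omega|/|1+i\omega|$ increases from $\beta$ to $1/\beta$ with positive derivative, as does $f$. Define $\omega(n)$ on the arc by

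$$|1-i\omega|/|1+i\omega|=f(n).$$

The point $\omega(0)$ is real, and the equation of the arc gives $t_-/2<\omega(0)<0$. As $n\to+\infty$, $\omega(n)\to id/m$.

The equation of the arc also says that

$$(1+i\omega)(1+i\bar\omega)=\lambda(1+i\tau),\qquad\tau=\frac{2x\cos\varphi-(1-|\omega|^2)\sin\varphi}{\beta}<0. \tag{15}$$

Hence, at $z_*(n)$,

$$Y^\pm=\pm\frac{i(\tau-\bar\omega)}{1\pm i\bar\omega}.$$

Put $\mu=1/(1+i\tau)$ and $s=\bar\omega/(\bar\omega-\tau)$. By (15),

$$|\omega-\tau|^2-|\omega|^2(1+\tau^2)=-\tau(1+\tau^2)\operatorname{Im}\lambda>0 .$$

So, on the closed arc, $s$ is well defined and

$$|s|<|\mu|<1. \tag{16}$$

We have $1+sY^\pm=1/(1\pm i\bar\omega)$, and (14) and (15) give $V^\pm|1+sY^\pm|^2=|\mu|/2$. Therefore $\sum_\pm V^\pm\overline{(1+sY^\pm)}\,Y^\pm=0$, which is the equation defining $s$ in (12). It follows that $z_*(n)$ is fixed and that $N=|\mu|$. At $\omega=id/m$ we get $|\mu|=\beta/(1-d^2/m^2)=m^2$. This proves (i).

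*The contracting directions.* Put $b_1=s/\mu$ and $b_2=\bar s/\mu$. To first order at $z_*(n)$ and $\delta=0$, (12) gives

$$\overline{(D^-)'}=b_1(\delta-D^+),\quad(D^+)'=b_2(\delta-\overline{D^-}),\quad c'=\frac{\tilde c}{|\mu|},\quad\tilde c'=\frac{|s|^2c}{|\mu|}. \tag{17}$$

The variation of $s$ cancels in the first two formulas, because it affects $l=0$ and $l=1$ equally. These variables contribute six eigenvalues of modulus $|s|/|\mu|<1$.

The set $\{D^\pm=c=\tilde c=0\}$ is invariant under $F_0$. On it, with $\hat W^\pm=\hat w_0^\pm+\hat w_1^\pm$,

$$\sum_\pm\hat W^\pm\hat X^\pm Y^\pm=0,\qquad\sum_\pm\hat W^\pm\hat X^\pm=1,\qquad|\hat W^\pm\hat X^\pm|^2=\frac{\hat W^\pm V^\pm}{N}. \tag{18}$$

The first identity is the equation for $s$, and the second follows from it and $\hat X^\pm(1+sY^\pm)=1$. So this seven-dimensional set is mapped into its five-dimensional submanifold $\mathcal N$ defined by $\sum_\pm W^\pm X^\pm=1$. This contributes two zero eigenvalues.

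*The neutral directions.* On $\mathcal N$ use the coordinates $n^\pm$, $R$ and $Q=W^+X^+/(W^-X^-)$. Then

$$X^+=\frac{(1+R)Q}{R(1+Q)},\qquad X^-=\frac{1+R}{1+Q},$$

and (13), (14) and (18) give

$$(n^\pm)'=n^\mp,\qquad Q'=-\overline{Y^+/Y^-},\qquad R'=f(n^+)f(n^-)\,R\,|Q'|^2 .$$

Let $\eta$ and $\xi$ be the variations of $\log Q$ and $\frac12\log R$. The variation of $\log X^\pm$ is $\pm(X^\mp\eta/2-\xi)$. That of $\log Y^\pm$ is obtained by multiplying it by

$$\frac{1+Y^\pm}{Y^\pm}=\pm\frac{1\pm i\tau}{i(\tau-\bar\omega)}.$$

Thus $\bar\eta'=\big((\tau-\omega)\eta-2\tau\xi\big)/(\tau-\bar\omega)$. With $Z=(\tau-\omega)\eta$, the linearization reads

$$Z'=\bar Z-2\tau\xi,\qquad\xi'=\xi+\operatorname{Re}\frac{Z'}{\tau-\omega}+\text{terms in the variations of }n^\pm .$$

The variations of $n^++n^-$ and $n^+-n^-$, and the form $\operatorname{Im}Z$, are multiplied by $1$, $-1$ and $-1$ respectively. On their common kernel, the map of $(\operatorname{Re}Z,\xi)$ has determinant $1$ and trace

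$$2-2\operatorname{Re}\frac{\tau}{\tau-\omega}=2\operatorname{Re}s .$$

By (16), its eigenvalues are $e^{\pm i\vartheta}$, where $\cos\vartheta=\operatorname{Re}s$ and $0<\vartheta<\pi$.

The eigenvalues $1,-1,e^{\pm i\vartheta}$ are therefore semisimple and have constant multiplicities. Their four spectral projections $\Pi$, and the complementary projection $\Pi_0$, are smooth in $n$. The squared norm

$$\sum_\Pi|\Pi z|^2+\sum_{k\ge0}|M^k\Pi_0z|^2$$

proves (ii).

A triple product as in (iii) can equal $1$ only if $\vartheta\in\{\pi/2,2\pi/3\}$. The function $\operatorname{Re}s$ is real analytic on the closed arc. It is positive at $id/m$. It is negative at $\omega(0)$, where (16) implies $\tau<2\omega(0)<0$. So it takes each value only finitely often, and (iii) follows.

*The drift.* By (17), the $D$-components of $h$ are

$$D^+=\frac{b_2(1-b_1)}{1-b_1b_2},\qquad\overline{D^-}=\frac{b_1(1-b_2)}{1-b_1b_2}.$$

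Adding the two equations (13) gives

$$v=1-\operatorname{Re}(D^++D^-)=\operatorname{Re}\frac{(1-b_1)(1-b_2)}{1-b_1b_2}.$$

The reciprocal of this fraction is $\frac12\big(\frac{1+b_1}{1-b_1}+\frac{1+b_2}{1-b_2}\big)$, which has positive real part by (16). Thus $v>0$. It is bounded because it is continuous on the closed arc. □

The fifth plane is used to reach the curve from an admissible start.

**Proposition 3.6** *There is $c_0>0$ such that the $F_0$-orbit of the state*

$$z_0:\qquad X^\pm=R=1,\qquad D^\pm=n^\pm=\tilde c=0,\qquad c=c_0$$

*is defined for all $k$ and converges geometrically to $z_*(0)$.*

**Proof.** The conditions $D^\pm=n^\pm=0$, $R=1$ and $X^-=\overline{X^+}$ are preserved by $F_0$. Under them $s$ is real, and $X=X^+$ is mapped to $1/(1+s(X/\lambda-1))$.

Consider two steps from $X=1+it$, with $t\in[t_-,0]$, $c\ge0$ and $\tilde c=0$. In the first step,

$$s=\frac{(t_--t)\operatorname{Im}\lambda}{\beta c+|X-\lambda|^2}\le0,\qquad X'=\frac\lambda\zeta,\qquad\text{where }\zeta=(1-s)\lambda+sX .$$

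Note that $\operatorname{Im}\zeta\ge\operatorname{Im}\lambda>0$.

In the second step $c'=0$, so $1/X''$ is the point nearest to $0$ on the real line through $1$ and $1/\zeta$. Hence $\operatorname{Re}X''=\operatorname{Re}(X''/\zeta)=1$, and

$$X''=1+it'',\qquad t''=\frac{|\zeta|^2-\operatorname{Re}\zeta}{\operatorname{Im}\zeta},\qquad c''=\frac{s^2|X''|^2}{|\zeta|^2}\,c,\qquad\tilde c''=0 .$$

For real $a$, expanding $|\zeta|^2$ gives

$$(t''-a)\operatorname{Im}\zeta=(1-s)(t_--a)\operatorname{Im}\lambda+st(t-a)-s(1-s)|X-\lambda|^2 .$$

The choice $a=t_-$ shows that $t''\ge t_-$. The choice $a=t$ gives

$$t''-t=\frac{\beta c\,s(1-s)}{\operatorname{Im}\zeta}\le0. \tag{19}$$

So $t''\in[t_-,0]$, and the two steps can be repeated indefinitely.

We have $|s|\le\beta d^2/|X-\lambda|^2$ and $|\zeta|\ge\beta\sin\varphi$. Also $|X-\lambda|\ge2d|X|$ and $|X-\lambda|\ge|1-\lambda|\ge\sin\varphi$. Since $\sin^2\varphi=1-m^4\ge d$,

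$$\frac{|s||X|}{|\zeta|}\le\frac d{2\sin^2\varphi}\le\frac12 .$$

Thus $c''/|X''|^2\le\frac14\,c/|X|^2$. By (19), the successive values of $t$, starting from $0$, converge geometrically and locally uniformly in $c_0\ge0$. Their limit $t_\infty(c_0)$ is therefore continuous.

We have $t_\infty(0)=0$. As $c_0\to\infty$, the first $\zeta$ tends to $\lambda$ and the first $t''$ tends to $t_-$, so $t_\infty(c_0)\to t_-$. By Proposition 3.5(i), some $c_0>0$ gives $t_\infty(c_0)=\omega(0)$. The even states then converge geometrically to $z_*(0)$. So do the odd states, because $F_0$ is smooth and fixes that point. □

The next proof uses the classical method of averaging (see [6] for maps). We give it in full because the orbit crosses the exceptional points of Proposition 3.5(iii).

**Proposition 3.7** *Let $z_k(\delta)=F_\delta^k(z_0)$, and let $n(t)$ solve $\dot n=v(n)$ with $n(0)=0$. Fix $t_*>0$. For small $\delta>0$ the orbit is defined for $k\le t_*/\delta$, and there is $k_0=O(\log(1/\delta))$ such that, as $\delta\to0$,*

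$$\max_{k\le k_0}|z_k(\delta)-z_k(0)|\to0,\qquad\max_{k_0\le k\le t_*/\delta}|z_k(\delta)-z_*(n(k\delta))|\to0 .$$

**Proof.** Choose $h(n)$ of Proposition 3.5(iv) in the range of $I-M(n)$. Let $J(n)$ be a smooth family of isometries from a Euclidean space onto this range, equipped with the norm of (ii). For $n$ in a compact neighborhood of $[0,n(t_*)]$, use the local coordinates $(n,y)$ defined by

$$z=z_*(n)+\delta h(n)+J(n)y .$$

Taylor's formula gives

$$n'=n+\delta v(n)+O(\delta^2+|y|^2),\qquad y'=L_ny+B_n(y)+O(\delta^2+\delta|y|+|y|^3). \tag{20}$$

Here $B_n$ is quadratic and $\|L_n\|\le1$. The eigenvalues of $L_n$ are those of $M(n)$ other than $1$.

*The initial steps.* Choose $\kappa\in(0,1)$ with $|z_k(0)-z_*(0)|=O(\kappa^k)$, and let $k_0$ be the least integer with $\kappa^{k_0}\le\delta$. From a fixed index on, let $\Delta_k=(\Delta n_k,\Delta y_k)$ be the difference of the coordinates of the two orbits. It is $O(\delta)$ at that index, and

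$$\Delta_{k+1}=(\Delta n_k+\delta v(0),\,L_0\Delta y_k)+O\big((\kappa^k+|\Delta_k|+\delta)(|\Delta_k|+\delta)\big).$$

As long as $|\Delta_k|\le\sqrt\delta$ and $k\le k_0$, the sum of the factors $\kappa^k+|\Delta_k|+\delta$ is bounded. Gronwall's inequality gives $|\Delta_k|=O(k\delta)$, so for small $\delta$ this bound holds up to $k_0$.

Summing the errors in the $y$-component now gives $|\Delta y_{k_0}|=O(\delta+\delta^2k_0^3)=O(\delta)$. Hence the perturbed orbit satisfies $n_{k_0}\to0$ and $|y_{k_0}|=O(\delta)$.

*The remaining steps.* Put $\tilde y_k=y_k/\delta$ and $U_k=1+|\tilde y_k|^2$. Then $U_{k_0}\le C_0$, independently of $\delta$. Fix $U_*>C_0$. Consider the steps $k\le t_*/\delta$ before $U_k$ exceeds $U_*$ or $n_k$ leaves the chosen neighborhood. The notation $O_*$ allows dependence on $U_*$.

By (20), $n_{k+1}=n_k+\delta v(n_k)+O_*(\delta^2)$. So $n_k-n(k\delta)\to0$ uniformly, and $n_k$ does not leave the neighborhood. Moreover,

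$$U_{k+1}\le(1+C\delta)U_k+\delta K_{n_k}(\tilde y_k)+O_*(\delta^2), \tag{21}$$

where $K_n(y)=2L_ny\cdot B_n(y)$ is a cubic form and $C$ does not depend on $U_*$.

We claim that the partial sums of $\delta K_{n_k}(\tilde y_k)$ tend to zero uniformly. Given $a>0$, take a smooth cutoff $0\le\chi\le1$ which vanishes near the exceptional points of (iii) and equals $1$ at distance more than $a$ from them. Away from these points, the map $\Phi\mapsto\Phi\circ L_n-\Phi$ is invertible on cubic forms, since its eigenvalues are the triple products minus one. So $\chi(n)K_n=\Phi_n\circ L_n-\Phi_n$ for a smooth family $\Phi_n$, and

$$\chi(n_k)K_{n_k}(\tilde y_k)=\Phi_{n_{k+1}}(\tilde y_{k+1})-\Phi_{n_k}(\tilde y_k)+O_{*,a}(\delta).$$

This part telescopes and contributes $O_{*,a}(\delta)$. Since $v$ has a positive lower bound on the compact interval, only $O(a/\delta+1)$ steps have $\chi(n_k)\neq1$. They contribute $O_*(a+\delta)$. Letting $\delta\to0$ and then $a\to0$ proves the claim.

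Summing (21) and applying Gronwall's inequality gives $U_k\le(C_0+1)e^{Ct_*}$ for small $\delta$. If $U_*$ is chosen larger than this number, it is never exceeded. Thus $y_k=O(\delta)$ for $k_0\le k\le t_*/\delta$, which completes the proof. □

For $\mathbb K=\mathbb R$ or $\mathbb C$, let $\Lambda_k^{\mathbb K}(\beta)$ be the supremum of $\varepsilon_k/\varepsilon_0$. It is taken over all Hilbert spaces over $\mathbb K$, all $S,A,\alpha$ as in section 2 with the given $\beta$, and all initial guesses with $\varepsilon_0\neq0$.

**Proposition 3.8 (Worst-case rate).** *For every $\beta\in(0,1)$,*

$$\lim_{k\to\infty}\Lambda_k^{\mathbb C}(\beta)^{1/k}=\Big(\frac{1+\beta}2\Big)^2 .$$

*The limit is the same if one allows only $H=\mathbb C^5$, scalar $S$ and diagonal $A$. Over the real numbers,*

$$\beta\le\liminf_{k\to\infty}\Lambda_k^{\mathbb R}(\beta)^{1/k}\le\limsup_{k\to\infty}\Lambda_k^{\mathbb R}(\beta)^{1/k}<\Big(\frac{1+\beta}2\Big)^2 .$$

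**Proof.** The upper bounds follow from Propositions 3.2 and 3.3.

For the complex lower bound, fix $t_*$ and take the test problem with $\delta=t_*/k$. Start from the state $z_0$ with $P_0=1$. Then $\varepsilon_0$ is bounded as $k\to\infty$, and

$$\varepsilon_k\ge P_k=\prod_{j<k}N_j,$$

where $N_j$ is the value of $N$ at step $j$. By Propositions 3.6 and 3.7, the first $k_0=O(\log k)$ factors are bounded away from zero. The logarithms of the others give a Riemann sum, so

$$\liminf_{k\to\infty}\frac1k\log\Lambda_k^{\mathbb C}(\beta)\ge\frac1{t_*}\int_0^{t_*}\log N\big(z_*(n(t))\big)\,dt .$$

Since $v$ is continuous and positive, $n(t)\to+\infty$. By Proposition 3.5(i), the right side tends to $\log m^2$ as $t_*\to\infty$.

For the real lower bound we make the algorithm reproduce the fixed point iteration, a device also used in [8]. Take $H=\mathbb R^2$ and $S_1=\beta I$, and let $A_1$ be the rotation by $\arccos\beta$. Apply Proposition 3.4 with $E_0=H\times\{0\}$ and $E_1=\{0\}\times H$. On each of these spaces $G^2$ acts as $\beta A_1$, so $G^2e\perp e-G^2e$. By induction $s_k=0$ and $e_k=G^ke_0$. Hence $\varepsilon_{k+2}=\beta^2\varepsilon_k>0$ for all $k$. □

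## 4 Numerical Results

### 4.1 The neutron transport equation

The test equation of [1] is

$$\Omega\cdot\nabla u+\sigma u-\sigma c\,Pu=q .$$

It is posed on the unit square with zero inflow, and $\Omega$ ranges over the unit disk. Here $P$ is the angular average and $\sigma>0$ is constant. We assume $0<c<1$.

In $L^2$ the operator $A=\Omega\cdot\nabla$ is m-accretive (see [1, section 4.1]). Since $P$ is an orthogonal projection, $S=\sigma(I-cP)$ has spectrum $\{\sigma(1-c),\sigma\}$. The shift $\alpha=\sigma\sqrt{1-c}$ gives

$$\beta=\frac{1-\sqrt{1-c}}{1+\sqrt{1-c}},$$

and (7) becomes

$$\|\mathbf r_k\|\le\big(1+\sqrt{1-c}\,\big)^{1-k}\,\|\mathbf r_0\|\qquad(k\ge1),$$

independently of $\sigma$.

### 4.2 Values of the bounds

Table 1 gives the number of steps after which each estimate guarantees $\|\mathbf r_k\|\le10^{-8}\|\mathbf r_0\|$. The entries come from the formulas, not from runs of a discretized solver.

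| $c$ | $\beta$ | Estimate (1) | Estimate (7) |
|---|---|---|---|
| 0.75 | 1/3 | 203 | 47 |
| 0.96 | 2/3 | 424 | 103 |
| 0.99 | 9/11 | 792 | 195 |
| 0.9999 | 99/101 | 7424 | 1853 |

Table 1: Guaranteed numbers of iterations for $\alpha=\sigma\sqrt{1-c}$.

## 5 Conclusion

For the algorithm and hypotheses of [1], the factor $(3+\beta)/4$ can be replaced by $((1+\beta)/2)^2$ at the cost of one extra step. For $0<\beta<1$, this is the exact worst-case rate over complex Hilbert spaces. The lower bound concerns the whole class of problems and does not assert that one fixed problem attains the rate. Over real Hilbert spaces the rate lies in $[\beta,((1+\beta)/2)^2)$, an interval of length $(1-\beta)^2/4$, and its exact value remains open.

## References

[1] O. Awono and J. Tagoudjeu, A minimal residual solver for the neutron transport equation, *Int. J. Contemp. Math. Sciences* 4 (2009).

[2] O. Awono and J. Tagoudjeu, A splitting iterative method for solving the neutron transport equation, *Math. Model. Anal.* 14 (2009), 271–289.

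[3] O. Awono and J. Tagoudjeu, A preconditioned minimal residual solver for a class of linear operator equations, *Comput. Methods Appl. Math.* 10 (2010), 119–136.

[4] Z.-Z. Bai, G. H. Golub and M. K. Ng, Hermitian and skew-Hermitian splitting methods for non-Hermitian positive definite linear systems, *SIAM J. Matrix Anal. Appl.* 24 (2003), 603–626.

[5] A. Draganescu and F. Spinu, Sharp estimates for the convergence rate of Orthomin(k) for a class of linear systems, arXiv:1109.2669.

[6] S. Dumas, J. A. Ellison and M. Vogt, First-order averaging principles for maps with applications to beam dynamics in particle accelerators, arXiv:physics/0311058.

[7] S. C. Eisenstat, H. C. Elman and M. H. Schultz, Variational iterative methods for nonsymmetric systems of linear equations, *SIAM J. Numer. Anal.* 20 (1983), 345–357.

[8] G. Lerman and T. Zhang, When windowed Anderson acceleration converges faster, arXiv:2610.30073.

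[9] J. K. Reid, The use of conjugate gradients for systems of linear equations possessing "Property A", *SIAM J. Numer. Anal.* 9 (1972), 325–332.

[10] N. Spillane, Hermitian preconditioning for a class of non-Hermitian linear systems, arXiv:2304.03546.
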